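# Oracle power for multiple testing on an unknown sparse graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe one independent standard Gaussian variable, possibly shifted, for each pair of $n$ entities. The false null hypotheses form a fixed unknown graph, and the shifts are unknown, possibly unequal, and of order $\sqrt{\log n}$. We ask how much power the graph structure can bring, taking as benchmark an oracle that knows the graph and the shifts up to the labels of the nodes. We first compute the power of this oracle, to first order in the signal strength, for every graph with at least $\log n$ edges. We then build a procedure that is given neither the graph nor the shifts and that controls the false discovery rate for every graph and every $n\ge3$. On planar graphs, and on any class excluding a fixed minor, with no bound on the degrees, it matches the oracle up to $\varepsilon$ in power and in normalized signal strength. Its running time is polynomial, with an exponent depending on $\varepsilon$ and on the class. Finally, for equal shifts and any family of graphs with the same number of edges, we show that the minimax loss from not knowing the graph, integrated over the signal strength, is asymptotically the normalized entropy of the family.

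**Keywords and phrases:** Multiple hypothesis testing, false discovery rate, latent graph, adaptation, graph separators.

## 1. Introduction

### 1.1. Context

When a test is performed for each pair of entities, the false null hypotheses form a graph. Rebafka, Roquain and Villers [18] showed that learning the structure of this graph can improve substantially on the Benjamini–Hochberg (BH) procedure [4]. They draw the graph from a stochastic block model with fixed parameters. Provided that the blocks and parameters are consistently estimated, their procedure asymptotically controls the false discovery rate (FDR) and maximizes the true discovery rate (TDR). They leave open what happens when the graph is sparse, and when it is deterministic.

We study these two situations together. Without a model for the graph there is no Bayes procedure to imitate, so we use a more demanding benchmark: an oracle with unlimited computing power, which knows the whole matrix of means up to a permutation of the nodes. It is at least as good as any procedure that treats the nodes symmetrically. Our main result is that, on large classes of graphs, its power can be approached in polynomial time without this knowledge.

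### 1.2. Intuition of the new method

Suppose that the graph is a square grid on $n$ nodes with unknown labels, and that each edge has mean $\sqrt{2r\log n}$. About $n^{2-r}$ null entries reach this level. For $r<1$ they far outnumber the edges, so BH fails. Thresholds that vary over a bounded number of blocks fail as well (Proposition 5).

Now consider a $q\times q$ patch of the grid. Noise produces about $n^{q^2-2rq(q-1)}$ patches whose entries are all large. If $r>1/2$ and $q$ is large, this is much less than the number of true patches. Small subgraphs can thus be significant when none of their edges is.

Two difficulties remain. A pattern may be partly true and partly noise. Moreover, nodes of high degree create very many true fragments, and they change the optimal thresholds. Our procedure therefore tests each pattern against all its subpatterns. It also shares the cost of locating a hub among the patterns attached to it, while limiting their number.

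### 1.3. Contributions and organization of the paper

Section 2 gives the setting and Section 3 the procedures. Section 4 contains three results. All power statements concern Gaussian noise, signals of order $\sqrt{\log n}$, and graphs with at least $\log n$ edges.

First, the oracle power is given by a variational formula, with no assumption on the structure of the graph (Theorem 1). Second, a single procedure controls the FDR in finite samples and, up to $\varepsilon$ in power and in signal strength, attains the oracle power on graph classes with small separators (Theorem 2). Third, for equal signals, we compute the minimax price of not knowing the graph (Theorem 3). Section 5 gives explicit thresholds. The proofs are in the Appendices.

### 1.4. Related works

Without structure, the boundary for sparse multiple testing is known and is attained by BH [3, 1]. Zhao and Sun [21] use a working model for the structure and retain finite-sample FDR control when that model is wrong.

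The closest results concern the recovery of a planted graph from a known family. Ding et al. [8] find the threshold for nearest-neighbor rings. Mossel et al. [16] study when recovery in an Erdős–Rényi graph is all-or-nothing. Hou and Liu [12] obtain all-or-nothing thresholds with Gaussian weights for "uniformly sparse" families, a condition that excludes denser parts. Lee et al. [13] give a variational formula for the whole error curve under Erdős–Rényi noise, for graphs with $v$ nodes and many more than $v\log v$ edges. For general graphs they locate the transitions, up to constants, through fractional expectation thresholds.

Theorem 1 is a Gaussian counterpart of these formulas that covers sparse graphs and unequal signals. Its proof borrows the posterior-overlap method of [16, 13]. Theorems 2 and 3 address a further question, since the shape of the graph is unknown to the procedure but known to its competitor.

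We also use splitting by added noise [17], screening followed by testing [20], and weighted BH [10]. Searching for small patterns that are rare in noise is a classical idea, see [5].

## 2. Multiple testing framework for a fixed graph

### 2.1. Setting

Let $n\ge3$ and $\lambda=\log n$, and let $\mathcal A$ be the set of pairs of $\{1,\dots,n\}$. We observe
$$X_e=\mu_e+\xi_e,\qquad e\in\mathcal A,$$
with independent $\xi_e\sim\mathcal N(0,1)$, and we test "$\mu_e=0$" for every $e$. Put
$$E=\{e:\mu_e\ne0\},\qquad s=|E|,\qquad r_e=\mu_e^2/(2\lambda).$$
A graph is identified with its edge set, and its *shape* is its isomorphism class. For a vector $x$ we write $x(S)=\sum_{e\in S}x_e$.

For fixed $0<a<b$, let $\Theta_n(a,b)$ be the set of $\mu$ such that $s\ge\lambda$ and $a\le r_e\le b$ on $E$. All $o(\cdot)$ terms are uniform over this set as $n\to\infty$.

### 2.2. Multiple testing criteria

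A possibly randomized procedure $\varphi$ with rejection set $R$ has
$$\mathrm{FDR}_\mu(\varphi)=\mathbb E_\mu\frac{|R\setminus E|}{|R|\vee1},\qquad \mathrm{TDR}_\mu(\varphi)=\frac{\mathbb E_\mu|R\cap E|}{s}.$$
Its risk is $\mathcal R_\mu(\varphi)=\mathrm{FDR}_\mu(\varphi)+1-\mathrm{TDR}_\mu(\varphi)$, and its marginal FDR is $\mathrm{MFDR}_\mu(\varphi)=\mathbb E_\mu|R\setminus E|/\mathbb E_\mu|R|$, with $0/0=0$.

A bar over a criterion means that $\mu$ is replaced by $\sigma\mu$, where $\sigma$ is a uniform permutation of the nodes, and that the expectations include $\sigma$. The *oracle risk* is
$$\mathcal R^*(\mu)=\inf_\psi\overline{\mathcal R}_\mu(\psi),$$
where the procedure $\psi$ may be chosen in terms of $\mu$. If $\psi$ commutes with relabeling, then $\mathcal R_\mu(\psi)=\overline{\mathcal R}_\mu(\psi)\ge\mathcal R^*(\mu)$.

## 3. New procedure

Let $h=\lambda^{-1/2}$ and draw an independent $\xi'\sim\mathcal N(0,I)$. The matrices
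$$Y=\sqrt{1-h}\,X+\sqrt h\,\xi',\qquad Y'=\sqrt h\,X-\sqrt{1-h}\,\xi'$$
are independent. Define scores and $p$-values by
$$y_e=\frac{(1-1/\lambda)Y_e^2-\log\lambda}{2\lambda},\qquad p_e=2\big(1-\Phi(|Y'_e|)\big).\tag{1}$$
The quantity $n^{y_e}$ is the likelihood ratio of $\mathcal N(0,\lambda)$ to $\mathcal N(0,1)$, so it has mean one under the null.

Our procedures compute lists $\mathcal L_1,\dots,\mathcal L_J\subset\mathcal A$ from $Y$, and then apply the following step.

> **Algorithm 1: Testing from lists at level $\alpha$**
> 1. Set $w_e=J^{-1}\sum_{j:\,e\in\mathcal L_j}|\mathcal L_j|^{-1}$.
> 2. Let $\widehat k$ be the largest integer $k\ge0$ such that at least $k$ pairs satisfy $p_e\le\alpha w_ek$.
> 3. Reject the pairs with $p_e\le\alpha w_e\widehat k$.

### 3.1. Oracle procedure

Let $\Pi$ be a distribution on graphs $G\subset\mathcal A$ with $s$ edges. Put
$$c_\Pi(S)=-\lambda^{-1}\log\Pi(G\supset S).$$
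The procedure $\varphi^\Pi$ uses a single list, a maximizer $\widehat S$ of $y(S)-c_\Pi(S)$ over $S\subset\mathcal A$. The oracle takes $\Pi$ uniform on the graphs with the shape of $E$.

### 3.2. Data-driven procedure

Let $\mathcal I$ be the set of powers of two in $[1,n^2]$, so that $|\mathcal I|\le4\lambda$. Fix positive integers $k,L,D$ and a value $t\in\mathcal I$, which is a guess for $s$.

A *core* $U$ is a possibly empty set of at most $k$ nodes, each node $u$ carrying a *capacity* $d_u\in\mathcal I$ with $d_u\ge D$. The capacities are part of the core, and act as guesses for degrees. Put
$$d(U)=\min\big(\{t\}\cup\{d_u:u\in U\}\big),\qquad M(U)=\lceil d(U)/L\rceil.$$

A *petal* with core $U$ is a graph $F$ with between $1$ and $k$ edges that touches every node of $U$, has no edge inside $U$, and is connected after the removal of $U$. Its nodes outside $U$ form its *body*. A petal has at most $k+1$ nodes. Its cost is
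$$f(F)=|\text{body of }F|-\lambda^{-1}\log d(U).$$

A subset $F_0\subset F$ splits into *pieces*: two of its edges are in the same piece if they are linked by a chain of edges of $F_0$ in which consecutive edges share a body node. Each piece is a petal, whose core is the part of $U$ that it touches. Let $f(F_0)$ be the total cost of the pieces, with $f(\emptyset)=0$. The petal $F$ is *certified* if
$$y(F\setminus F_0)\ge f(F)-f(F_0)+1/L\qquad\text{for all }F_0\subsetneq F.\tag{2}$$

A *flower* is a set of exactly $M(U)$ petals with the same core $U$. A family of flowers is *admissible* if:

- **(A1)** its petals have pairwise disjoint bodies and pairwise disjoint edge sets;
- **(A2)** it has at most $2t$ petals, and for each $u$ and $d$, at most $2d$ petals have $u$ in their core with capacity $d$.

> **Algorithm 2: The list $\mathcal L(k,L,D,t)$**
>
> Start from an empty list and perform $L$ rounds as follows.
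> 1. Call a petal *eligible* if it is certified and not contained in the current list. Start an empty family.
> 2. Go through all cores $U$. While (A2) leaves room for a flower with core $U$, pick eligible petals with core $U$ one at a time, respecting (A1). If $M(U)$ petals are found, add this flower to the family. If the supply runs out first, discard the incomplete flower and move to the next core.
> 3. Add all edges of the family to the list.

The procedure $\varphi^K$ applies Algorithm 1 to the lists $\mathcal L(k,L,D,t)$ for all $k,L,D\le K$ and $t\in\mathcal I$. Its only inputs are $X$, $\alpha$ and $K$. For $K\le\lambda$ there are $n^{O(K)}$ petals, so it uses $n^{O(K)}$ operations.

## 4. Theoretical properties of the new procedure

### 4.1. Assumptions and notation

Let $N(S)$ be the number of subsets of $\mathcal A$ with the shape of $S$, called *copies* of $S$, and put $c(S)=\lambda^{-1}\log N(S)$. For $\delta\in\mathbb R$, define
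$$\tau_\mu(\delta)=\frac1s\max\Big\{|S|:\ S\text{ maximizes }\ r(S)+\delta|S|-c(S)\ \text{ over }S\subset E\Big\}.\tag{3}$$
This function is nondecreasing in $\delta$. When all $r_e$ equal $r$, it depends on $(r,\delta)$ only through $r+\delta$, and we write it $\tau_E(r+\delta)$.

**Assumption 1.** The class of graphs $\mathcal C$ has the following properties.

- **(F)** For each $\eta>0$ there is $k$ such that every graph of $\mathcal C$ with $v$ nodes has a set of at most $\eta v$ nodes whose removal leaves components with at most $k$ nodes.
- **(W)** For each $k$ there is $\chi_k$ such that the nodes of every graph of $\mathcal C$ can be ordered with $|W_k(u)|\le\chi_k$ for all $u$. Here $W_k(u)$ is the set of nodes $z$ joined to $u$ by a path of length at most $k$ whose smallest node is $z$.

**Example 1.** Let $\mathcal C$ be closed under subgraphs. Suppose that each member with $v$ nodes can be cut into components of size at most $2v/3$ by removing $O(v^{\gamma})$ nodes, for a fixed $\gamma<1$. Repeated cutting gives (F), as in [14]. Such a class has bounded expansion [9], which is equivalent to (W) [22]. Thus Assumption 1 holds for planar graphs, for graphs excluding a fixed minor [2], and for $q$-nearest-neighbor graphs with $q$ and the dimension fixed [15].

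### 4.2. Results

**Theorem 1** (Oracle power)**.** *Fix $\delta>0$ and let $\mu\in\Theta_n(a,b)$.*

*(i) Uniformly over all procedures $\psi$,*
$$\overline{\mathrm{TDR}}_\mu(\psi)\le\tau_\mu(\delta)+\overline{\mathrm{FDR}}_\mu(\psi)+o(1).$$
*The FDR term can be dropped if $\overline{\mathrm{MFDR}}_\mu(\psi)\le\alpha$ for a fixed $\alpha<1$.*

*(ii) Let $\Pi$ be uniform on the copies of $E$, and let $\alpha\in[1/\lambda,1)$. Then $\varphi^\Pi$ has FDR at most $\alpha$ for every mean vector, and $\mathrm{TDR}_\mu(\varphi^\Pi)\ge\tau_\mu(-\delta)-o(1)$.*

*In particular,*
$$1-\tau_\mu(\delta)-o(1)\le\mathcal R^*(\mu)\le1-\tau_\mu(-\delta)+o(1).$$

An FDR term is needed in (i) because a procedure may reject everything with probability $\alpha$. We now state the main result.

**Theorem 2** (Oracle power without knowing the graph)**.**

*(i) For all $n\ge3$, $K\ge1$, $\alpha\in(0,1)$ and $\mu\in\mathbb R^{\mathcal A}$, we have $\mathrm{FDR}_\mu(\varphi^K)\le\alpha$.*

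*(ii) Let $\mathcal C$ satisfy Assumption 1 and let $\varepsilon\in(0,1)$. There are $K_0=K_0(\mathcal C,\varepsilon)$ and $n_0=n_0(\mathcal C,\varepsilon,a,b)$ such that the following holds for $n\ge n_0$, $K_0\le K\le\lambda$ and $\alpha\in[1/\lambda,1)$. If $\mu\in\Theta_n(a,b)$, and $E$ belongs to $\mathcal C$ after the deletion of at most $\varepsilon^2s/100$ edges, then*
$$\mathrm{TDR}_\mu(\varphi^K)\ge\tau_\mu(-\varepsilon)-\varepsilon.$$

To compare the two theorems, take $2\varepsilon<a$ and let $\mu^-$ be obtained from $\mu$ by replacing each nonzero $r_e$ by $r_e-2\varepsilon$. Then $\tau_{\mu^-}(\varepsilon)=\tau_\mu(-\varepsilon)$. At level $\alpha=1/\lambda$, under the conditions of Theorem 2(ii),
$$\mathcal R_\mu(\varphi^K)\le\mathcal R^*(\mu^-)+\varepsilon+o(1).\tag{4}$$
If $K\to\infty$ arbitrarily slowly, one sequence of procedures satisfies (4) for all such classes and all such $\varepsilon$.

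Some restriction on the graphs is necessary, whatever the computing time. For equal signals $\mu=\sqrt{2r\lambda}\,\mathbb 1_E$, write the risks as $\mathcal R_{E,r}$ and $\mathcal R^*_{E,r}$. Only $r\le2$ matters, since thresholding succeeds beyond this value.

**Theorem 3** (Price of not knowing the shape)**.** *Let $\mathcal G$ be any nonempty set of shapes with at most $n$ nodes and exactly $s\ge\lambda$ edges. Uniformly in $\mathcal G$,*
$$\inf_\varphi\ \max_{E:\ \mathrm{shape}(E)\in\mathcal G}\ \int_0^2\big(\mathcal R_{E,r}(\varphi)-\mathcal R^*_{E,r}\big)\,dr=\frac{\log|\mathcal G|}{s\log n}+o(1).$$
*Here $\varphi$ may depend on $\mathcal G$ but not on $r$. The value is attained by a procedure whose FDR is at most $1/\lambda$ for every mean vector.*

In this integrated sense, the oracle can be matched if and only if $\log|\mathcal G|=o(s\log n)$. For instance, for fixed $\Delta\ge3$ and even $n$ there are $n^{(\Delta/2-1+o(1))n}$ shapes of $\Delta$-regular graphs on $n$ nodes [6]. The price for this family tends to $1-2/\Delta$.

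## 5. Explicit thresholds

In this section the signals are equal. The *strength* of a graph is the minimum, over partitions of its nodes into $p\ge2$ parts, of the number of crossing edges divided by $p-1$ [7]. Let $\theta_E(r)$ be the fraction of the edges of $E$ that lie in an induced subgraph of strength at least $1/r$.

**Proposition 4.** *Suppose that the degrees are bounded and $s=n^{1+o(1)}$. For fixed $0<\delta<r$,*
$$\theta_E(r-\delta)-o(1)\le\tau_E(r)\le\theta_E(r+\delta)+o(1).$$

When $s=n^{\beta+o(1)}$, the unstructured boundary is $r=2-\beta$ [3, 1]. The table compares it with the oracle thresholds, which $\varphi^K$ approaches as $K$ grows. Here $q$ and $\gamma\in(0,1)$ are fixed.

| Graph | Unstructured boundary | Oracle threshold |
|---|---|---|
| Square grid on $n$ nodes | $1$ | $1/2$ |
| Bounded-degree planar triangulation on $n$ nodes | $1$ | $1/3$ |
| Complete bipartite graph with sides $q$ and $n^\gamma$ | $2-\gamma$ | $(1-\gamma)/q$ |
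| Wheel with $n^\gamma$ rim nodes, $\gamma>1/2$ | $2-\gamma$ | half of the edges at $1-\gamma$, all at $\gamma$ |

The gains in the first two rows cannot be obtained by thresholding within blocks.

**Proposition 5.** *Suppose that the degrees are bounded and $s\asymp n$. Fix $Q$ and $0<r<1$. Let $\varphi$ choose from the data a partition of the nodes into $Q$ blocks and, for each pair of blocks, a union of at most $Q$ intervals. Suppose that it rejects $e$ exactly when $X_e$ lies in the corresponding union. Then $\mathcal R_{E,r}(\varphi)\ge1-o(1)$.*

The Gaussian procedure of [18] has this form when its number of blocks is bounded.

## 6. Conclusion and discussion

For signals of order $\sqrt{\log n}$, the power that a graph can bring is determined by the numbers of copies of its subgraphs. Under Assumption 1, nearly all of this power can be obtained without a model, in polynomial time and with finite-sample FDR control.

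The power results are first-order, and they do not describe the jumps of $\tau_\mu$. The constant $K_0$ produced by the proof is very large, so Algorithm 2 is not yet a practical method. The results also rely on independent noise with a known null distribution. Finding a fast version of the procedure is a natural next step.

## Appendix A: Preliminary lemmas

Put $\zeta=\lambda^{-1/4}$ and note that $4^sn^{-\zeta s}\to0$. "With high probability" means with probability $1-o(1)$.

**Lemma 1.** *Let $\mu\in\Theta_n(a,b)$ and $V\sim\mathcal N(\rho\mu,I)$ with $|\rho^2-1|\le h$. Compute the scores (1) from $V$ in place of $Y$. With high probability,*
$$\sum_{e\in E}|y_e-r_e|\le\zeta s\qquad\text{and}\qquad\sum_{e\in E}\Big|\frac{V_e^2}{2\lambda}-r_e\Big|\le\zeta s.$$

*Proof.* With $g$ standard normal, $V_e^2/(2\lambda)=\rho^2r_e+\rho\mu_eg/\lambda+g^2/(2\lambda)$. Each summand therefore has mean $O(\lambda^{-1/2})$. Apply Markov's inequality. □

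**Lemma 2.** *Algorithm 1 has FDR at most $\alpha$ for every $\mu$. If $\mu\in\Theta_n(a,b)$, $\alpha\ge1/\lambda$, $J\le\lambda^5$ and a given list $\mathcal L_j$ always has at most $\lambda s$ elements, then its TDR is at least $\mathbb E|\mathcal L_j\cap E|/s-o(1)$.*

*Proof.* Condition on $Y$. Let $\widehat k_e\ge1$ be the value of $\widehat k$ when $p_e$ is replaced by $0$. The pair $e$ is rejected if and only if $p_e\le\alpha w_e\widehat k_e$, and there are then $\widehat k_e$ rejections. For a null pair, $p_e$ is uniform and independent of $\widehat k_e$. It thus contributes at most $\alpha w_e$ to the FDR, and $\sum_e w_e\le1$.

Let $E_1=\{e\in E:p_e\le\lambda^{-8}\}$. On $E$ we have $|\mathbb EY'_e|\ge\sqrt{2a}\,\lambda^{1/4}$, so $\mathbb E|E\setminus E_1|=o(s)$. Put $x=|\mathcal L_j\cap E_1|$. If $x\ge s/\lambda$, then $\alpha w_ex\ge\lambda^{-8}$ on $\mathcal L_j$, and all of $\mathcal L_j\cap E_1$ is rejected. There are therefore always at least $x-s/\lambda$ true rejections. □

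This proves all the FDR statements.

## Appendix B: Proof of Theorem 1

### B.1. Attainability

**Lemma 3.** *Let $\Pi(\{E\})>0$, and let $\tilde c$ satisfy $|\tilde c-c_\Pi|\le\zeta s$ on the subsets of $E$. Let $S^*\subset E$ maximize $r(S)-\delta|S|-\tilde c(S)$. With high probability, $|\widehat S\cap E|\ge|S^*|-5\zeta s/\delta$.*

*Proof.* For $T\subset E$,
$$\sum_{S\supset T}n^{c_\Pi(T)-c_\Pi(S)}=\mathbb E_\Pi\big[\#\{S:T\subset S\subset G\}\mid G\supset T\big]\le2^s.$$
Hence $\sum_Sn^{y(S\setminus E)+c_\Pi(S\cap E)-c_\Pi(S)}$ has mean at most $4^s$. With high probability, all its terms are at most $n^{\zeta s}$. For $T=\widehat S\cap E$ we then have
$$y(T)-c_\Pi(T)+\zeta s\ge y(\widehat S)-c_\Pi(\widehat S)\ge y(S^*)-c_\Pi(S^*).$$
By Lemma 1, $r(T)-\tilde c(T)\ge r(S^*)-\tilde c(S^*)-5\zeta s$. The optimality of $S^*$ now gives $\delta(|S^*|-|T|)\le5\zeta s$. □

If $\Pi$ is uniform on the copies of $E$ and $T\subset E$, then $\Pi(G\supset T)$ is the number of copies of $T$ inside $E$, divided by $N(T)$. Thus
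$$n^{-c(T)}\le\Pi(G\supset T)\le2^sn^{-c(T)}.\tag{5}$$
Lemma 3 therefore applies with $\tilde c=c$. Since $|\widehat S|\le s$, Lemma 2 gives part (ii).

### B.2. Upper bound on the power

Let $\sigma$ be a uniform permutation. Given $\sigma$, draw independently $X\sim\mathcal N(\sigma\mu,I)$ and $X'\sim\mathcal N(\sqrt h\,\sigma\mu,I)$. The statistic
$$V=(X+\sqrt hX')/\sqrt{1+h}\sim\mathcal N(\sqrt{1+h}\,\sigma\mu,I)$$
is sufficient for $\sigma$. Let $\sigma'$ be a fresh draw from the posterior distribution. We first prove
$$\mathbb E|\sigma E\cap\sigma'E|\le s\,\tau_\mu(\delta)+o(s).\tag{6}$$

By symmetry we may condition on $\sigma=\mathrm{id}$. Let $\mathrm{LR}_\pi$ be the likelihood ratio of $\mathcal N(\sqrt{1+h}\,\pi\mu,I)$ to $\mathcal N(0,I)$, evaluated at $V$. Put
$$Z_T=\frac1{n!}\sum_{\pi:\ \pi E\cap E=T}\mathrm{LR}_\pi,\qquad Z=\sum_{T\subset E}Z_T.$$
The posterior probability of the overlap $T$ is $Z_T/Z$.

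In $\mathrm{LR}_\pi$, the factor of an edge $e\in T$ is at most $\exp(V_e^2/2)$. The factors outside $E$ are independent with mean one. By (5), $Z_T\exp(-\sum_{e\in T}V_e^2/2)$ has mean at most $2^sn^{-c(T)}$. Markov's inequality, a union bound and Lemma 1 give, with high probability,
$$Z_T\le n^{r(T)-c(T)+2\zeta s}\qquad\text{for all }T\subset E.$$

Let $S^*$ be a largest maximizer in (3), and compute the scores from $V$. Let $Z'$ be the average of $n^{y(S)}$ over the copies $S$ of $S^*$. It is a probability density with respect to $\mathcal N(0,I)$, while $Z$ is the marginal density of $V$. Hence $\mathbb E[Z'/Z]\le1$. Both are invariant under relabeling, so this also holds given $\sigma=\mathrm{id}$. With high probability, therefore,
$$Z\ge n^{-\zeta s}Z'\ge n^{r(S^*)-c(S^*)-2\zeta s}.$$
By the optimality of $S^*$, we get $Z_T/Z\le n^{4\zeta s-\delta(|T|-|S^*|)}$. The overlaps with $|T|\ge|S^*|+5\zeta s/\delta$ thus have total posterior probability at most $2^sn^{-\zeta s}$. This proves (6).

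Now let $R$ be the rejection set of $\psi$ applied to $X$, and fix $B>1$. Put $R_B=R$ if $|R|\le Bs$, and $R_B=\emptyset$ otherwise. Let $R'=\{e\in R_B:|X'_e|\ge\lambda^{1/8}\}$. Since $X'$ is independent of $R$ given $\sigma$,
$$\mathbb E|R'\setminus\sigma E|=o(s),\qquad\mathbb E|(R_B\cap\sigma E)\setminus R'|=o(s).$$
The pairs $(R',\sigma)$ and $(R',\sigma')$ have the same law. Hence
$$\mathbb E|R_B\cap\sigma E|\le\mathbb E|\sigma E\cap\sigma'E|+\mathbb E|R'\setminus\sigma'E|+o(s)\le s\,\tau_\mu(\delta)+o(s).$$
It follows that $\overline{\mathrm{TDR}}\le\tau_\mu(\delta)+\mathbb P(|R|>Bs)+o(1)$.

When $|R|>Bs$, the false discovery proportion exceeds $1-1/B$. So
$$\mathbb P(|R|>Bs)\le\overline{\mathrm{FDR}}+1/B.\tag{7}$$
If $\overline{\mathrm{MFDR}}\le\alpha$, then $\mathbb E|R|\le s/(1-\alpha)$, and the same probability is at most $1/((1-\alpha)B)$. Letting $n\to\infty$ and then $B\to\infty$ proves part (i). □

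## Appendix C: Proof of Theorem 2

Throughout, $t\in\mathcal I$ satisfies $s\le t<2s$. The symbol $C_k$ denotes constants, at least $1$, that depend only on $k$ and $\mathcal C$.

### C.1. Few false petals are selected

A petal is *true* if it is contained in $E$, and *false* otherwise. The next lemma needs no assumption on the structure of $E$.

**Lemma 4.** *Fix $k,L,D$. With high probability, every admissible family of certified petals contains at most $5kL^2s/D$ false petals.*

*Proof.* Give each petal the weight $\omega(F)=n^{f(F\cap E)-f(F)}$, which is $1$ for a true petal. The weight of a flower or a family is the product of the weights of its petals.

Apply (2) with $F_0=F\cap E$. By Markov's inequality, a false petal satisfies this inequality with probability at most $\omega(F)n^{-1/L}$. Within an admissible family these events are independent, by (A1). So a given family with at least $5kL^2s/D$ false petals is certified with probability at most its weight times $n^{-5kLs/D}$. It is thus enough to show that
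$$\text{the total weight of all admissible families is at most }n^{4kLs/D+o(s)}.\tag{8}$$

*Step 1: the true pieces.* For an admissible family, let $\mathcal Q$ be the collection of the pieces of the sets $F\cap E$, with their cores. Record for each edge of $E$ whether it is used. If it is, record for each endpoint either the word "body" or its capacity. By (A1), these records determine $\mathcal Q$. There are therefore at most $(1+(4\lambda+1)^2)^s=n^{o(s)}$ possible collections.

Fix one of them. It has at most $t$ pieces. By (A2), a node appears with capacity $d$ in at most $2kd$ pieces. Writing $U_P$ for the core of a piece $P$, we obtain, for every core $U$,
$$\sum_{P\in\mathcal Q:\ U_P\subset U}\frac1{d(U_P)}\le\frac{|\mathcal Q|}t+\sum_{u\in U}\frac{2kd_u}{d_u}\le1+2k^2.\tag{9}$$

*Step 2: one flower.* Consider a petal $F$ with core $U$ such that the pieces $P_1,\dots,P_p$ of $F\cap E$ belong to $\mathcal Q$. If $v_0$ of its body nodes lie in no piece, then
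$$\omega(F)=d(U)\,n^{-v_0}\prod_{i=1}^p\frac1{d(U_{P_i})}.$$
Here $p\le k$ and $v_0\le k+1$. The extra nodes can be chosen in at most $n^{v_0}$ ways, and once all nodes are chosen there are at most $2^{(k+1)^2}$ possibilities for $F$. By (9), these petals have total weight at most $C_kd(U)$. A flower is an unordered set of $M=M(U)$ distinct petals. The flowers made of these petals thus have total weight at most
$$(C_kd(U))^M/M!\le(\mathrm eC_kL)^M.$$

*Step 3: the cores.* For large $n$ we have $t\ge D$, so each flower has at least $D/L$ petals. A family then has at most $4Ls/D$ flowers. There are at most $(4\lambda n+1)^k$ cores, hence at most $n^{4kLs/D+o(s)}$ sequences of cores. Given this sequence and $\mathcal Q$, Step 2 bounds the total weight by $(\mathrm eC_kL)^{2t}=n^{o(s)}$. This proves (8). □

### C.2. Decomposing the graph

A graph with no edge inside a node set $H$ can be *split at $H$* into pieces as in Section 3.2, the nodes outside $H$ being the body nodes.

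**Lemma 5.** *Let $\eta\in(0,1)$ and let $\Lambda:\mathbb N\to\mathbb N$ be any function. There is $K_0$ with the following property. For each $E_0\in\mathcal C$ with at most $s$ edges, there are $k\le K_0$, $D\in[\Lambda(k),K_0]$ and $E'\subset E_0$ such that:*

- *$|E_0\setminus E'|\le3\eta s$;*
- *$E'$ has no edge inside $H=\{u:\deg_{E_0}(u)\ge D\}$;*
- *splitting $E'$ at $H$ gives pieces with at most $k$ edges.*

*Proof.* By (W), any $x$ nodes span at most $\chi_1x$ edges. Put $D_0=\lceil2\chi_1/\eta\rceil$. Given $D_j$, let $k'_j$ be the constant in (F) for $\eta/(2D_j)$, and set
$$k_j=k'_jD_j,\qquad D_{j+1}=\max\{D_j+1,\Lambda(k_j)\}.$$
The degrees sum to at most $2s$. So for some $j<\lceil2/\eta\rceil$, the nodes with degree in $[D_j,D_{j+1})$ touch at most $\eta s$ edges. Take $k=k_j$ and $D=D_{j+1}$, and delete these edges.

Next delete the edges inside $H$. Since $|H|\le2s/D$, there are at most $\eta s$ of them. Finally, (F) provides a separating set of at most $\eta s/D_j$ nodes. Delete the edges at those of its nodes that have degree less than $D_j$. Again there are at most $\eta s$ of them.

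Every remaining body avoids the separating set, so it has at most $k'_j$ nodes, each of degree less than $D_j$. Each piece thus has at most $k$ edges. Only finitely many values of $j$ can occur, which defines $K_0$. □

Consider $E_0$, $H$ and $E'$ with the last two properties of Lemma 5. Give each $u\in H$ the capacity $d_u\in\mathcal I$ with $\deg_{E_0}(u)\le d_u<2\deg_{E_0}(u)$. Every $T\subset E'$ then splits at $H$ into petals. Let $f(T)$ be their total cost, and let $\mathcal U$ be the set of cores that arise as $T$ varies. The next lemma uses the argument that bounds neighborhood complexity through (W), see [19].

**Lemma 6.** $\sum_{U\in\mathcal U}d(U)\le C_ks$.

*Proof.* Order the nodes of $E_0$ as in (W). Let $U\in\mathcal U$ be nonempty, with largest node $u$. It is contained in the core of some piece $P$ of $E'$. Any other $z\in U$ is joined to $u$ by a path of length at most $k$ whose interior lies in the body of $P$. The smallest node of this path belongs to $W_k(u)$, and it is either $z$ or a body node.

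Thus either $U\setminus\{u\}\subset W_k(u)$, or the body of $P$ meets $W_k(u)$. The bodies are disjoint, so $u$ is the largest node of at most $2^{\chi_k}+\chi_k2^k$ cores. To conclude, use $d(U)\le2\deg_{E_0}(u)$ and $d(\emptyset)\le2s$. □

This shows that the local cost $f$ approximates the global cost $c$.

**Lemma 7.** *For fixed $k$, uniformly over $T\subset E'$,*
$$-o(s)\le c(T)-f(T)\le|H|+o(s).$$

*Proof.* Let $T$ have $v$ nodes, of which $v_H$ are in $H$. We have
$$N(T)=\frac{n(n-1)\cdots(n-v+1)}{|\mathrm{Aut}(T)|},\tag{10}$$
and the numerator lies between $(n/\mathrm e)^v$ and $n^v$. The subgroup $\mathrm{Aut}_H(T)$ fixing every node of $H$ has index at most $n^{v_H}$. Hence
$$c(T)=v-v_H-\lambda^{-1}\log|\mathrm{Aut}_H(T)|+x+O(s/\lambda),\qquad\text{with }0\le x\le|H|.$$

Put two petals of $T$ in the same class if they have the same core and are isomorphic by a map fixing it pointwise. Let class $j$ have $m_j$ petals and core $U_j$. Then $|\mathrm{Aut}_H(T)|=\prod_jm_j!\,A_j^{m_j}$, where $1\le A_j\le(k+1)!$. So
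$$\log|\mathrm{Aut}_H(T)|=\sum_jm_j\log m_j+O(C_ks).$$
Each petal of the class has its own edge at each node of $U_j$, and $m_j\le s\le t$. Therefore $m_j\le d(U_j)$. A core corresponds to at most $C_k$ classes, so Lemma 6 gives
$$0\le\sum_jm_j\log\frac{d(U_j)}{m_j}\le\sum_jd(U_j)\le C_ks.$$
Since $f(T)=v-v_H-\lambda^{-1}\sum_jm_j\log d(U_j)$, the result follows. □

### C.3. End of the proof

Put $\eta=\varepsilon^2/100$, and let $E_0\subset E$ belong to $\mathcal C$ with $|E\setminus E_0|\le\eta s$. Let $C_k^*$ be the constant obtained in Step 2 below, which depends only on $k$ and $\mathcal C$. Set
$$L(k)=\big\lceil\max(4,2C_k^*)/\varepsilon\big\rceil,\qquad\Lambda(k)=\max\{5kL(k)^3,\lceil2/\eta\rceil\}.$$
Lemma 5 provides $K_0,k,D$ and $E'$, with $|E\setminus E'|\le4\eta s$ and $|H|\le\eta s$. Put $L=L(k)$. Since $L\le D\le K_0$, the list $\mathcal L=\mathcal L(k,L,D,t)$ is one of those used by $\varphi^K$.

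*Step 1: many true petals are certified.* Let $S$ be a largest maximizer in (3) for $\delta=-\varepsilon$. Put $S'=S\cap E'$ and $S''=S\setminus E'$. Let $T$ maximize
$$r(T)-\tfrac\varepsilon2|T|-f(T)\qquad\text{over }T\subset E'.$$

For disjoint $S_1,S_2\subset E$, we have
$$2^{-s}N(S_1)\le N(S_1\cup S_2)\le n^{2|S_2|}N(S_1).\tag{11}$$
Indeed, each copy of $S_1$ is a subset of a copy of $S_1\cup S_2$, and each copy of $S_1\cup S_2$ is a copy of $S_1$ with $|S_2|$ pairs added.

Compare $S$ with $T\cup S''$ in (3). Using (11) and Lemma 7, we obtain
$$r(S')-\varepsilon|S'|-f(S')\ge r(T)-\varepsilon|T|-f(T)-9\eta s-o(s).$$
The definition of $T$ gives
$$r(T)-\tfrac\varepsilon2|T|-f(T)\ge r(S')-\tfrac\varepsilon2|S'|-f(S').$$
Adding these inequalities yields
$$|T|\ge|S|-4\eta s-18\eta s/\varepsilon-o(s)\ge|S|-\varepsilon s/4-o(s).\tag{12}$$

The cost $f$ is additive over the petals of $T$. By optimality, each of these petals $F$ satisfies
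$$r(F\setminus F_0)\ge f(F)-f(F_0)+\varepsilon/2\qquad\text{for all }F_0\subsetneq F.$$
Since $1/L\le\varepsilon/4$, it is certified whenever $\sum_{e\in F}|y_e-r_e|\le\varepsilon/4$. Let $\mathcal P$ be the set of certified petals of $T$. By Lemma 1, with high probability they cover all but $o(s)$ edges of $T$.

*Step 2: the list contains most of $\mathcal P$.* Work on the event of Lemma 4. Each selected true petal contains an edge of $E$ that was not listed before its round, and the petals of a round are edge-disjoint. So at most $s$ true petals are selected over the $L$ rounds. In some round, the number $\nu$ of selected petals therefore satisfies
$$\nu\le s/L+5kL^2s/D\le2s/L\le t.$$

Let $F\in\mathcal P$ have core $U$, and suppose that it was not contained in the list before this round. Then $F$ is eligible. Since $\nu\le t$ and $M(U)\le t$, the bound $2t$ in (A2) never stops the round. Since also $M(U)\le d_u$ for $u\in U$, one of the following cases occurs.

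1. $F$ conflicts with a selected petal under (A1). The petals of $\mathcal P$ have disjoint bodies and edge sets, so this concerns at most $(2k+1)\nu$ of them.
2. Some $u\in U$ appears with capacity $d_u$ in more than $d_u$ selected petals. At most $d_u$ petals of $\mathcal P$ touch $u$. Summing over such nodes, this concerns at most $k\nu$ petals.
3. Neither of the above holds, and the search at $U$ ended with fewer than $M(U)$ discarded petals. Then $F$ conflicts with one of these. As they have the same core, their bodies meet. This concerns at most $(k+1)d(U)/L$ petals with core $U$.

Summing the third bound with Lemma 6, we find that $\mathcal L$ contains all but at most $C_k^*s/L\le\varepsilon s/2$ of the edges covered by $\mathcal P$.

Together with (12), this gives $|\mathcal L\cap E|\ge s\,\tau_\mu(-\varepsilon)-3\varepsilon s/4-o(s)$ with high probability. For large $n$, we always have $|\mathcal L|\le2tkL\le\lambda s$ and $J\le4\lambda K^3\le\lambda^5$. Lemma 2 concludes the proof. The error terms are uniform because $(k,L,D)$ takes finitely many values. □

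## Appendix D: Proof of Theorem 3

*The oracle.* The function $g(r)=\max_{S\subset E}\{r|S|-c(S)\}$ is convex and piecewise linear, with derivative $s\,\tau_E(r)$ almost everywhere. We have $g(0)=0$, and $g(2)=2s-c(E)$ by (11). Apply Theorem 1 for $r\in[a,2]$ and let $a,\delta\to0$. Since $\tau_E$ is monotone, this gives
$$\int_0^2\mathcal R^*_{E,r}\,dr=\int_0^2(1-\tau_E(r))\,dr+o(1)=\frac{c(E)}s+o(1).\tag{13}$$

*Upper bound.* Let $\Pi$ draw a uniform shape from $\mathcal G$ and then a uniform copy. Then $c_\Pi(E)=c(E)+\lambda^{-1}\log|\mathcal G|$. Define $g_\Pi$ like $g$, with $c_\Pi$ in place of $c$. We have $g_\Pi(0)=0$ and $g_\Pi(2)\ge2s-c_\Pi(E)$.

By Lemmas 2 and 3, the procedure $\varphi^\Pi$ at level $1/\lambda$ has risk at most $1-g_\Pi'(r-\delta)/s+o(1)$ for almost every $r\in[\delta,2]$. Integrating and letting $\delta\to0$, its integrated risk is at most $c_\Pi(E)/s+o(1)$. It remains to subtract (13).

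*Lower bound.* We use an area argument in the spirit of [11]. Draw $E\sim\Pi$ and $X\sim\mathcal N(\sqrt{2r\lambda}\,\mathbb 1_E,I)$. Let $\mathrm{Ent}(r)$ be the conditional entropy of $E$ given $X$, so that
$$\mathrm{Ent}(0)=\log|\mathcal G|+\lambda\,\mathbb E\,c(E).$$

Fix $\eta>0$ and $B>1$. Let $X'\sim\mathcal N(\sqrt{2\eta\lambda}\,\mathbb 1_E,I)$ be independent of $X$ given $E$. By sufficiency,
$$\mathrm{Ent}(r)-\mathrm{Ent}(r+\eta)=I(E;X'\mid X)\in[0,\eta\lambda s].\tag{14}$$

Let $R_B$ be the truncated rejection set of $\varphi$, as in Appendix B, and condition also on the randomization of $\varphi$. Revealing $E\cap R_B$ provides at most $Bs\log2$ nats. The remaining information is at most the mean Kullback–Leibler divergence between the law of $X'$ given $E$ and $\mathcal N(\sqrt{2\eta\lambda}\,\mathbb 1_{E\cap R_B},I)$. This equals $\eta\lambda\,\mathbb E|E\setminus R_B|$. Using (7), we get
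$$\mathrm{Ent}(r)-\mathrm{Ent}(r+\eta)\le Bs\log2+\eta\lambda s\big(\mathbb E\,\mathcal R_{E,r}(\varphi)+1/B\big).\tag{15}$$

By (14), the integral of the left side over $[0,2]$ is at least
$$\eta\big(\mathrm{Ent}(\eta)-\mathrm{Ent}(2)\big)\ge\eta\big(\mathrm{Ent}(0)-\mathrm{Ent}(2+\eta)-2\eta\lambda s\big).$$
At strength $2+\eta$, the set $\{e:X_e\ge2\sqrt\lambda\}$ differs from $E$ in $x=o(s)$ pairs on average. Subadditivity of entropy then gives $\mathrm{Ent}(2+\eta)\le x\log(\mathrm e|\mathcal A|/x)=o(s\lambda)$.

Integrating (15) therefore yields
$$\mathbb E\int_0^2\mathcal R_{E,r}(\varphi)\,dr\ge\frac{\log|\mathcal G|}{s\lambda}+\frac{\mathbb E\,c(E)}s-2\eta-\frac2B-o(1).$$
Subtract (13), bound the average over $E$ by the maximum, and let $\eta\to0$ and $B\to\infty$. □

## Appendix E: Proofs for Section 5

*Proof of Proposition 4.* Let $S\subset E$ have $v$ nodes and $\kappa$ components, and put $\mathrm{rk}(S)=v-\kappa$. If the degrees are at most $\Delta$, then $|\mathrm{Aut}(S)|\le n^\kappa\Delta^v$.

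Conversely, fix $k$. At least $\kappa-s/k$ components have at most $k$ edges, and these have a bounded number of shapes. Permuting components of the same shape, and using $\log m!\ge m\log s-m-s$, gives
$$\log|\mathrm{Aut}(S)|\ge(\kappa-s/k)\log s-C_ks.$$
As $k$ is arbitrary, (10) shows that $c(S)=\mathrm{rk}(S)+o(s)$, uniformly in $S$.

We next recall why a largest maximizer $S$ of $r|S|-\mathrm{rk}(S)$ has $s\,\theta_E(r)$ edges. Suppose that an induced subgraph of strength at least $1/r$ meets $p$ components of $S$, counting isolated nodes. Adding it raises the rank by $p-1$ and adds at least $(p-1)/r$ edges, so it is already contained in $S$. Conversely, cutting a component of $S$ into $p$ parts lowers the rank by at least $p-1$. At least $(p-1)/r$ edges must therefore cross, and the component has strength at least $1/r$.

Finally, compare the maximizer for $c$ at $r$ with the maximizers for $\mathrm{rk}$ at $r\pm\delta$, by adding the two optimality inequalities as for (12). □

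*The table.* Suppose that $c(S)\ge r^*|S|-o(s)$ for all $S\subset E$, and that $c(E)=r^*s+o(s)$. Then (3) gives $\tau_E(r)\to0$ for $r<r^*$ and $\tau_E(r)\to1$ for $r>r^*$.

For the grid and the triangulation, Euler's formula gives $|S|\le2\,\mathrm{rk}(S)$ and $|S|\le3\,\mathrm{rk}(S)$ respectively, with asymptotic equality at $S=E$. For the bipartite graph, Lemma 7 gives $c(S)=(1-\gamma)v+o(s)$, where $v\ge|S|/q$ counts the nodes touched on the large side.

For the wheel, cut the rim into long arcs and apply Lemma 7 and (11). If $S$ touches $v$ rim nodes and has $z$ rim edges, then $c(S)=(1-\gamma)v+\gamma z+o(s)$. Both $z$ and the number of spokes are at most $v$. The extreme choices are the empty graph, all the spokes, and the whole wheel. Their values per rim node are $0$, $r-1+\gamma$ and $2r-1$, which gives the two thresholds.

*Proof of Proposition 5.* Fix $\varepsilon>0$, and suppose that at least $\varepsilon s$ true edges are rejected. Then one pair of blocks and one interval $I$ account for at least $\varepsilon's$ of them, where $\varepsilon'=\varepsilon/Q^3$. Since the degrees are bounded, both blocks have at least $c_1n$ nodes, for a constant $c_1>0$.

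By the Glivenko–Cantelli theorem, with high probability every such $I$ has probability at least $\varepsilon'/2$ under the alternative. It then contains one of finitely many intervals $\sqrt{2r\lambda}+I_j$, where the $I_j$ are fixed, bounded and of positive length. Each of these has null probability $n^{-r+o(1)}$.

For two fixed node sets of size at least $c_1n$, the number of null entries between them that fall in such an interval is binomial, with mean $n^{2-r+o(1)}\gg n$. Chernoff's inequality and a union bound over at most $4^n$ choices show that, with high probability, all these counts exceed half their means. The false discovery proportion is then $1-o(1)$. Hence $\mathrm{TDR}\le\varepsilon+\mathrm{FDR}+o(1)$, and $\varepsilon$ is arbitrary. □
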